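\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\crit}{crit}
\allowdisplaybreaks

\begin{document}
\title{Convergence of two-step inertial Bregman alternating structure-adapted proximal gradient descent with extrapolation larger than one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
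Guo and Zhao proved that their two-step inertial Bregman alternating method converges with finite length when the extrapolation parameters satisfy $\alpha_{\max}+\beta_{\max}<1$. We prove convergence of the iterates beyond this bound, without convexity. On coercive real analytic problems, with or without $\ell_p$ penalties, the one-step method has finite length for every constant parameter $\alpha\ge0$ other than $1$, whatever the Kurdyka--{\L}ojasiewicz exponent. The two-step method has finite length whenever $\beta<1+\alpha$ and $\alpha+\beta\ne1$, provided that its second inertial term is skipped once after each rejected extrapolation. This proviso is not needed if $\min\{\beta,\alpha\beta\}>1$. For nonsmooth subanalytic problems with exponent $1/2$ and no segment of critical points, the unmodified method converges linearly for all bounded nonnegative parameters with $\sup_k(\beta_k-\alpha_k)<1$. Polynomial examples show that the strict inequalities on the parameter sequences are needed.

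\vskip 0.3cm
\noindent{\bf Key words}: Alternating minimization; Nonconvex and nonsmooth optimization; Large extrapolation; Bregman distance; Kurdyka--{\L}ojasiewicz property.

\section{Introduction}

This paper concerns the two-block problem
\begin{equation}\label{MP}
\min_{x\in\R^n,\ y\in\R^m} L(x,y)=f(x)+Q(x,y)+g(y),
\end{equation}
in which $f$ and $g$ are smooth, $Q$ is proper and lower semicontinuous, and none of them has to be convex. Matrix factorization and penalized splittings of sparse regression are typical instances. We write $z=(x,y)$.

Attouch et al.\ \cite{ABRS} used the Kurdyka--{\L}ojasiewicz (K{\L}) property to prove that bounded sequences of proximal alternating minimization have finite length. Their rates were recently sharpened in \cite{BMMS}. Bolte et al.\ \cite{BST} obtained finite length after linearizing a smooth coupling term. Nikolova and Tan \cite{NT} linearized $f$ and $g$ instead, which gives the alternating structure-adapted proximal gradient descent (ASAP) algorithm.

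Yang and Xu \cite{YX} accelerated ASAP by a one-step extrapolation which is kept only if it does not increase $L$ (aASAP). Guo and Zhao \cite{GZ} added a second inertial term and Bregman distances (TiBASAP). Their method starts each pair of block updates from the point $\hat z_k$ given by
\begin{equation}\label{extra}
u_k=z_{k-1}+\alpha_k(z_{k-1}-z_{k-2})+\beta_k(z_{k-2}-z_{k-3}),\qquad
\hat z_k=\begin{cases}u_k,&L(u_k)\le L(z_{k-1}),\\ z_{k-1},&\text{otherwise.}\end{cases}
\end{equation}
Their main result \cite[Theorem 3.1]{GZ} gives finite length and convergence to a critical point for K{\L} objectives if
\begin{equation}\label{old}
0\le\alpha_k\le\alpha_{\max},\qquad 0\le\beta_k\le\beta_{\max},\qquad \alpha_{\max}+\beta_{\max}<1.
\end{equation}
They also report good numerical behavior for
\begin{equation}\label{rule}
\alpha_k=\beta_k=\frac{k-1}{k+2},
\end{equation}
where $\alpha_k+\beta_k\to2$, and point out that their theory does not cover this choice.

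The difficulty is that the test in \eqref{extra} controls $z_k-\hat z_k$ but not the whole step $z_k-z_{k-1}$. For the proximal gradient method with the same test, Li et al.\ \cite{LZLV} proved criticality of cluster points and rates for the function values, independently of the momentum. These theorems do not assert convergence of the iterates. The nonconvex convergence theorems for iterates that we know either restrict the inertia in advance \cite{PS,LFP,JLL}, or reduce it until a descent inequality for the whole step holds \cite{QP}. See \cite{Y} for recent work on adaptive momentum in block methods. To our knowledge, convergence under the test \eqref{extra} alone has not been proved for nonconvex problems when the extrapolation amplifies the steps exponentially.

We replace \eqref{old} by the condition
\begin{equation}\label{P}
\alpha_k,\beta_k\ge0,\qquad \sup_k\alpha_k<\infty,\qquad \sup_k(\beta_k-\alpha_k)<1,
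\end{equation}
which allows $\alpha_k+\beta_k$ to be as large as one likes. In return, we assume that $L$ is subanalytic and has no segment of critical points. This is automatic for coercive analytic functions. The results are as follows.
\begin{itemize}
\item Under \eqref{P} the steps tend to zero. The iterates converge if some cluster point is an isolated critical point, and they converge linearly if the K{\L} exponent is $1/2$ (Theorem \ref{thA}). This proves the convergence observed in \cite{GZ} for \eqref{rule} with Euclidean kernels, under mild conditions on the data.
\item The main result, Theorem \ref{thB}, gives finite length for \emph{every} K{\L} exponent when the extrapolation is uniformly expanding and $L$ is analytic along identifiable manifolds. In particular, aASAP converges on every coercive analytic problem for every constant parameter $\alpha\ge0$, $\alpha\ne1$ (Corollary \ref{cor}).
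\item For a polynomial objective, convergence can fail when $\alpha_k+\beta_k\to1$, when $(\alpha_k,\beta_k)\to(1,1)$, and when $\beta_k-\alpha_k=1$ (Section \ref{sharp}).
\end{itemize}

The proofs rest on the fact that large extrapolation makes the iterates move almost along a line. The direction of this line is a weighted average of the displacements $z_k-\hat z_k$, and we show that it is a descent direction at the corresponding average of the iterates. Polynomial interpolation along the line then bounds the distance travelled by the decrease of $L$. Two ingredients adapt known ideas. The comparison with a line is an exponential dichotomy argument in the spirit of \cite{Co}. The approximation of an averaged residual by the residual at the averaged point underlies nonlinear acceleration \cite{SAB}.

Section \ref{s2} collects the tools. Section \ref{s3} states the algorithm and proves the convergence theorems. Section \ref{s4} contains applications and counterexamples, and Section \ref{s5} lists what remains open.

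\section{Preliminaries}\label{s2}

All norms are Euclidean. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the problem and on the generated sequence, but not on the iteration indices.

\subsection{Subdifferentials}

We write $\partial L$ for the limiting subdifferential, $\partial_xL$ and $\partial_yL$ for the partial ones, and $\crit L=\{z:0\in\partial L(z)\}$. We use Fermat's rule and the sum rule for a $C^1$ summand. If $L$ is continuous on its closed domain, then the graph of $\partial L$ is closed \cite{RW}.

\begin{definition}[\cite{DL}]
Let $L$ be continuous on its domain. A set $\mathcal M$ is \emph{identifiable} at $\bar z\in\crit L$ if there is $\delta>0$ such that $\|z-\bar z\|<\delta$ and $\dist(0,\partial L(z))<\delta$ imply $z\in\mathcal M$.
\end{definition}

\subsection{The Kurdyka--{\L}ojasiewicz property}

\begin{definition}[\cite{ABRS}]
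The function $L$ has the \emph{K{\L} property} at $\bar z\in\dom L$ if
\begin{equation}\label{KL}
\varphi'(L(z)-L(\bar z))\,\dist(0,\partial L(z))\ge1
\end{equation}
for all $z$ near $\bar z$ with $0<L(z)-L(\bar z)<\eta$. Here $\eta>0$, and $\varphi$ is continuous and concave on $[0,\eta)$, is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and satisfies $\varphi(0)=0$. We speak of \emph{exponent} $\theta$ if $\varphi(t)=Ct^\theta$. A \emph{K{\L} function} has this property throughout its domain.
\end{definition}

\begin{lemma}\label{facts}
{\rm(i)} {\rm\cite{BST}} If a K{\L} function is constant on a compact set $\Omega$, then \eqref{KL} holds on a neighborhood of $\Omega$ with a single $\eta$ and a single $\varphi$.

{\rm(ii)} {\rm\cite{BDL}} A subanalytic function which is continuous on its closed domain is a K{\L} function. If $F$ is real analytic near $\bar z$, then $\|\nabla F\|\ge c|F-F(\bar z)|^{1-\theta}$ near $\bar z$ for some $\theta\in(0,1)$.

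{\rm(iii)} {\rm\cite{BM}} Let $F_1,F_2$ be continuous subanalytic functions on a compact subanalytic set, with $F_2^{-1}(0)\subset F_1^{-1}(0)$. Then $|F_1|\le C|F_2|^\kappa$ for some $\kappa\in(0,1]$.

{\rm(iv)} {\rm\cite{DM}} Bounded subanalytic sets belong to the o-minimal structure of globally subanalytic sets. This class is closed under first-order definitions, and in a globally subanalytic family of finite sets the cardinalities are bounded.
\end{lemma}

\subsection{Bregman distance}

For a differentiable function $\phi$, let $D_\phi(x,\hat x)=\phi(x)-\phi(\hat x)-\langle\nabla\phi(\hat x),x-\hat x\rangle$. This expression is linear in $\phi$. It is at least $\rho\|x-\hat x\|^2$ if $\phi$ is $2\rho$-strongly convex.

\section{Algorithm and convergence analysis}\label{s3}

Our standing assumption collects the hypotheses of \cite{GZ} on the data.

\begin{Assumption}\label{A1}
(i) $L$ is coercive, $\dom Q$ is nonempty and closed, and $Q$ is continuous on $\dom Q$.

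(ii) $\nabla f$ and $\nabla g$ are Lipschitz with constants $L_{\nabla f}$ and $L_{\nabla g}$. The kernels $\phi_1,\phi_2$ have Lipschitz gradients and are strongly convex with moduli $\theta_1>L_{\nabla f}$ and $\theta_2>L_{\nabla g}$.

(iii) $\partial_xQ\times\partial_yQ\subset\partial Q$ on $\dom Q$. Moreover $Q(x,y)=q(x,y)+h(x)$, where $q(\cdot,y)$ is $C^1$ for $(x,y)\in\dom Q$. On bounded subsets of $\dom Q$, the map $\nabla_xq(x,\cdot)$ is Lipschitz uniformly in $x$.
\end{Assumption}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{TiBASAP \cite{GZ}, with optional clearing}\label{alg}
Choose $z_0\in\dom Q$ and any $z_{-1},z_{-2}\in\R^{n+m}$. For $k=1,2,\dots$:
\begin{enumerate}
\item Form $u_k$ and $\hat z_k=(\hat x_k,\hat y_k)$ by \eqref{extra}. Call $k$ \emph{accepted} if $L(u_k)\le L(z_{k-1})$, and \emph{rejected} otherwise. In the version \emph{with clearing}, the term containing $\beta_k$ is omitted from $u_k$ whenever $k-1$ was rejected.
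\item Compute $z_k=(x_k,y_k)$ from
\begin{equation}\label{sweep}
\begin{cases}
x_k\in\arg\min_x\{Q(x,\hat y_k)+\langle\nabla f(\hat x_k),x\rangle+D_{\phi_1}(x,\hat x_k)\},\\
y_k\in\arg\min_y\{Q(x_k,y)+\langle\nabla g(\hat y_k),y\rangle+D_{\phi_2}(y,\hat y_k)\}.
\end{cases}
\end{equation}
\end{enumerate}
\end{algorithm}

\begin{remark}
Without clearing, this is Algorithm 1 of \cite{GZ}, with shifted indices and a free initialization. Clearing amounts to choosing $\beta_k=0$ after a rejection. It has no effect on the one-step method $\beta_k\equiv0$. The parameters may depend on the past iterates. Since $z_{-1},z_{-2}$ are arbitrary, finitely many iterations can be discarded, so all conditions on the parameters need only hold for large $k$.
\end{remark}

We also consider the adaptive rule of \cite[Algorithm 2]{GZ}. For a fixed $\tau>1$, it sets
\begin{equation}\label{adapt}
(\alpha_{k+1},\beta_{k+1})=
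\begin{cases}
(\min\{\tau\alpha_k,\alpha_{\max}\},\ \min\{\tau\beta_k,\beta_{\max}\}),&k\text{ accepted},\\
(\alpha_k/\tau,\ \beta_k/\tau),&k\text{ rejected}.
\end{cases}
\end{equation}
Here we take $0<\alpha_1\le\alpha_{\max}$, and either $0<\beta_1\le\beta_{\max}$ or $\beta_1=\beta_{\max}=0$.

Put $d_k=z_k-z_{k-1}$ and $e_k=z_k-\hat z_k$. Then
\begin{equation}\label{rec}
d_k=a_kd_{k-1}+b_kd_{k-2}+e_k.
\end{equation}
The pair $(a_k,b_k)$ is $(0,0)$ if $k$ is rejected, $(\alpha_k,0)$ if $k$ is accepted and cleared, and $(\alpha_k,\beta_k)$ otherwise.

\subsection{Convergence analysis for bounded extrapolation}

The functions $\psi_1=\phi_1-f$ and $\psi_2=\phi_2-g$ are $2\rho$-strongly convex, where $2\rho=\min\{\theta_1-L_{\nabla f},\theta_2-L_{\nabla g}\}$. Up to constants, the objectives in \eqref{sweep} are
\begin{equation}\label{sub}
L(\cdot,\hat y_k)+D_{\psi_1}(\cdot,\hat x_k)\qquad\text{and}\qquad L(x_k,\cdot)+D_{\psi_2}(\cdot,\hat y_k).
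\end{equation}
They are proper, lower semicontinuous and coercive, so the algorithm is well defined. The first lemma is the part of the analysis in \cite{GZ} which does not depend on the parameters.

\begin{lemma}\label{basic}
Under Assumption \ref{A1}, the sequence $\{z_k\}$ is bounded and $L(z_k)$ decreases to a limit $L^*$. With $r_k=L(z_k)-L^*$ and some $\varrho>0$,
\begin{equation}\label{desc}
\rho\|e_k\|^2\le r_{k-1}-r_k,\qquad \dist(0,\partial L(z_k))\le\varrho\|e_k\|.
\end{equation}
The set $\Omega$ of cluster points is compact, $\Omega\subset\crit L$, and $L=L^*$ on $\Omega$. If $L$ is a K{\L} function, then $\sum_k\|e_k\|<\infty$.
\end{lemma}

\begin{proof}
Comparing with $\hat x_k$ and $\hat y_k$ in \eqref{sub} gives $L(z_k)+\rho\|e_k\|^2\le L(\hat z_k)\le L(z_{k-1})$. Hence $\{z_k\}$ and $\{\hat z_k\}$ are bounded, and $e_k\to0$. By Fermat's rule and Assumption \ref{A1}(iii), $\partial L(z_k)$ contains
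\[
\big(\nabla\psi_1(\hat x_k)-\nabla\psi_1(x_k)+\nabla_xq(x_k,y_k)-\nabla_xq(x_k,\hat y_k),\ \nabla\psi_2(\hat y_k)-\nabla\psi_2(y_k)\big).
\]
This proves \eqref{desc}. The claims about $\Omega$ follow from the continuity of $L$ on its domain and the closedness of $\partial L$.

If some $r_k$ is zero, then $e_j=0$ for $j>k$. Otherwise Lemma \ref{facts}(i), \eqref{desc} and concavity give, for large $k$,
\[
\rho\|e_{k+1}\|^2\le\varrho\|e_k\|\big(\varphi(r_k)-\varphi(r_{k+1})\big).
\]
Thus $2\|e_{k+1}\|\le\|e_k\|+\frac\varrho\rho(\varphi(r_k)-\varphi(r_{k+1}))$, and summation finishes the proof.
\end{proof}

\begin{remark}\label{small}
If $\alpha_k+\beta_k\le\sigma^2$ with $\sigma\in(0,1)$, then $m_k=\max\{\|d_k\|,\sigma\|d_{k-1}\|\}$ satisfies $m_k\le\sigma m_{k-1}+\|e_k\|$. Hence $\sum_k\|d_k\|<\infty$ for K{\L} functions, which recovers \cite[Theorem 3.1]{GZ}. For larger parameters, \eqref{rec} can be unstable and the geometry of $L$ must be used.
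\end{remark}

\begin{Assumption}\label{A2}
$L$ is subanalytic, and $\crit L$ contains no line segment of positive length.
\end{Assumption}

\begin{lemma}\label{flat}
Under Assumptions \ref{A1} and \ref{A2}, there are $\kappa\in(0,1]$ and an integer $N\ge\max\{3,2/\kappa\}$ with the following property. Let $0\le\varepsilon\le1$ and let $w_1,\dots,w_N$ be collinear. Suppose that each $w_j$ is within $\varepsilon$ of an iterate $z_k$ with $\dist(0,\partial L(z_k))\le\varepsilon$. Then $\min_{j\ne l}\|w_j-w_l\|\le C\varepsilon^\kappa$.
\end{lemma}

\begin{proof}
Let $B$ be a closed ball containing the iterates. The set
\[
\Gamma=\{(z,p):z\in B,\ p\in\partial L(z),\ \|p\|\le1\}
\]
is compact, and it is subanalytic by Lemma \ref{facts}(iv). Each line meets $B\cap\crit L$ in a globally subanalytic set containing no segment, hence in a finite set. So there is $N\ge2$ such that no line contains $N$ points of $B\cap\crit L$.

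Consider the compact subanalytic set of tuples $(w_j,z^j,p^j)_{j\le N}$ with collinear $w_j$, $(z^j,p^j)\in\Gamma$ and $\|w_j-z^j\|\le1$. On this set, $\min_{j\ne l}\|w_j-w_l\|$ vanishes wherever $\sum_j(\|w_j-z^j\|+\|p^j\|)$ does. Lemma \ref{facts}(iii) gives the estimate. It remains true with the same $\kappa$ when $N$ is increased.
\end{proof}

The next lemma will show that consecutive steps become aligned. By \eqref{P}, we can fix $\mu\in(0,1)$ such that $b_k\le\mu(\mu+a_k)$ for all $k$. For real $\xi,\xi'$, define
\[
\omega(\xi,\xi')=\begin{cases}\min\{\mu|\xi|,|\xi'|\},&\xi\xi'<0,\\0,&\xi\xi'\ge0.\end{cases}
\]

\begin{lemma}\label{align}
Assume \eqref{P}. If real numbers satisfy $\xi_k=a_k\xi_{k-1}+b_k\xi_{k-2}+\eta_k$, then
\[
\omega(\xi_{k-1},\xi_k)\le\mu\,\omega(\xi_{k-2},\xi_{k-1})+|\eta_k|.
\]
\end{lemma}

\begin{proof}
Since $\omega$ is $1$-Lipschitz in its second argument, we may take $\eta_k=0$. By symmetry, it suffices to treat $\xi_{k-1}>0>\xi_k$. Then $\xi_{k-2}<0$ and $|\xi_k|+a_k\xi_{k-1}=b_k|\xi_{k-2}|$. The number $\omega_k=\omega(\xi_{k-1},\xi_k)$ satisfies $\omega_k\le\mu\xi_{k-1}$ and
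\[
(\mu+a_k)\omega_k\le\mu|\xi_k|+a_k\mu\xi_{k-1}=\mu b_k|\xi_{k-2}|\le\mu^2(\mu+a_k)|\xi_{k-2}|.
\]
Therefore $\omega_k\le\mu\min\{\xi_{k-1},\mu|\xi_{k-2}|\}$.
\end{proof}

Put $\Lambda=1+\sup_k(a_k+b_k)$. We shall also use that nonnegative numbers with $\pi_j=a_j\pi_{j-1}+b_j\pi_{j-2}$ satisfy
\begin{equation}\label{ratio}
\pi_j+\pi_{j-1}\le\Lambda(\pi_{j-1}+\pi_{j-2}).
\end{equation}

\begin{theorem}\label{thA}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{P} hold. Let $\{z_k\}$ be generated by Algorithm \ref{alg}, with or without clearing.

{\rm(i)} $\|z_k-z_{k-1}\|\to0$. If some cluster point is isolated in $\crit L$, then $\{z_k\}$ converges to it.

{\rm(ii)} If $L$ has K{\L} exponent $1/2$ at the cluster points, then $\sum_k\|z_k-z_{k-1}\|<\infty$ and $\{z_k\}$ converges R-linearly to a critical point.
\end{theorem}

\begin{proof}
Put $\varepsilon_k=\mu^k+\sum_{j=1}^k\mu^{k-j}\|e_j\|$. Then $\varepsilon_k\to0$, and $\|e_j\|\le\varepsilon_j\le\mu^{j-k}\varepsilon_k$ for $1\le j\le k$. We claim that, for large $k$,
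\begin{equation}\label{holder}
\|d_k\|\le C\varepsilon_k^\kappa.
\end{equation}

Let $l=k-2N$. By \eqref{rec} and Lemma \ref{align}, $\omega(\langle\zeta,d_{l-1}\rangle,\langle\zeta,d_l\rangle)\le C\varepsilon_l$ for every unit vector $\zeta$. Suppose that $d_{l-1}$ and $d_l$ are nonzero, with distinct unit directions $v'$ and $v''$. Taking $\zeta=(v'-v'')/\|v'-v''\|$ gives
\[
\tfrac\mu2\min\{\|d_{l-1}\|,\|d_l\|\}\,\|v'-v''\|\le C\varepsilon_l.
\]
Let $v$ be the direction of the longer of the two steps, or any unit vector if both vanish. Put $\pi_j=\|d_j\|$ for $j=l-1,l$. In all cases, $\|d_j-\pi_jv\|\le C\varepsilon_k$ for these two indices.

Now define $\pi_j=a_j\pi_{j-1}+b_j\pi_{j-2}\ge0$ for $l<j\le k$. Only $2N$ steps are involved, so \eqref{rec} gives $\|d_j-\pi_jv\|\le C\varepsilon_k$ for these indices too. Hence $z_k,z_{k-2},\dots,z_{k-2N+2}$ are within $C\varepsilon_k$ of $N$ ordered points on a line. The gaps between these points have the form $\pi_j+\pi_{j-1}$, and are at least $\Lambda^{-2N}\pi_k$ by \eqref{ratio}. Lemma \ref{flat} and \eqref{desc} yield $\pi_k\le C\varepsilon_k^\kappa$, which proves \eqref{holder}.

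(i) By \eqref{holder}, $d_k\to0$. A bounded sequence with this property has a connected cluster set. Since $\Omega\subset\crit L$, the assertion follows.

(ii) For large $k$, \eqref{KL} and \eqref{desc} give $r_k\le C\|e_k\|^2\le C(r_{k-1}-r_k)$. Thus $r_k$ tends to zero geometrically. So do $\|e_k\|$, $\varepsilon_k$ and, by \eqref{holder}, $\|d_k\|$.
\end{proof}

\subsection{Convergence analysis for expanding extrapolation}

For smaller K{\L} exponents, the right side of \eqref{holder} need not be summable. We now obtain finite length for all exponents in each of the following cases.
\begin{itemize}
\item[(E1)] Clearing is used and $\inf_k(\alpha_k+\beta_k)>1$.
\item[(E2)] Clearing is not used and $(\inf_k\beta_k)\min\{1,\inf_k\alpha_k\}>1$.
\item[(E3)] Clearing is used, the parameters follow \eqref{adapt}, and $\alpha_{\max}+\beta_{\max}>1$.
\end{itemize}

\begin{Assumption}\label{A3}
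$Q(x,y)=h_1(x)+H(x,y)+h_2(y)$. The functions $f,g,H$ are real analytic, and $\phi_1,\phi_2$ are $C^3$. At each cluster point there is an identifiable set $\mathcal M=\mathcal M_1\times\mathcal M_2$, where $\mathcal M_j$ is an analytic submanifold on which $h_j$ is finite and analytic.
\end{Assumption}

We first study the recursion \eqref{rec}. For $j\ge1$, let $G(j,j)=1$, $G(k,j)=0$ for $k<j$, and
\[
G(k,j)=a_kG(k-1,j)+b_kG(k-2,j)\qquad(k>j).
\]
If $\xi_l=a_l\xi_{l-1}+b_l\xi_{l-2}+\eta_l$ for $k<l\le K$, then by linearity
\begin{equation}\label{voc}
\xi_K=G(K,k)\xi_k+G(K,k+1)b_{k+1}\xi_{k-1}+\sum_{l=k+1}^KG(K,l)\eta_l.
\end{equation}
Since $G\ge0$, taking $\xi=G(\cdot,j)$ gives
\begin{align}
G(K,j)&\ge G(K,k)G(k,j)&&(j\le k\le K),\label{super}\\
G(K,j)&=a_{j+1}G(K,j+1)+b_{j+2}G(K,j+2)&&(j<K).\label{adj}
\end{align}

Call $i$ a \emph{reset} if $i$ is rejected and $b_{i+1}=0$. We also count $i=1$ as a reset. A \emph{run} consists of a reset and all following indices before the next reset. In a run starting at $i>1$,
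\begin{equation}\label{rep}
d_k=\sum_{j=i}^kG(k,j)e_j.
\end{equation}
The first run has the same form after replacing $(e_1,e_2,b_2)$ by $(d_1,e_2+b_2d_0,0)$. We make this replacement in Lemma \ref{line} only.

With clearing, all indices of a run after the first are accepted. In case (E2), no two consecutive indices after the first are rejected.

\begin{lemma}\label{growth}
Assume \eqref{P} and one of {\rm(E1)--(E3)}. There are $\lambda>1$ and $c,C>0$ such that every run contains an index $s$ with the following properties. For $j\le k$ in the run,
\begin{align}
G(k,j)&\le C\lambda^{j-k}&&\text{if }k\le s,\label{contr}\\
G(k,j)&\ge c\lambda^{k-j}&&\text{if }j\ge s\text{ and }k\text{ is accepted}.\label{expand}
\end{align}
\end{lemma}

\begin{proof}
Let the run start at $i$, and put $\underline a=\min\{1,\inf_k\alpha_k\}$.

In case (E1), take $s=i$ and $\gamma=\inf_k(\alpha_k+\beta_k)>1$. Condition \eqref{P} implies $\underline a>0$. We have $G(j+1,j)\ge\underline a$, and $G(k,j)\ge\gamma\min\{G(k-1,j),G(k-2,j)\}$ for $k\ge j+2$. By induction,
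\begin{equation}\label{block}
G(k,j)\ge\underline a\,\gamma^{\lfloor(k-j)/2\rfloor}.
\end{equation}

In case (E2), take $s=i$ and $\gamma=\underline a\inf_k\beta_k>1$. Then \eqref{block} holds whenever $j+1,\dots,k$ are accepted. If $j<l<k$, the index $l$ is rejected and $l+1,\dots,k$ are accepted, then
\[
G(k,j)\ge G(k,l+1)b_{l+1}G(l-1,j)\ge\gamma^{\lfloor(k-l+1)/2\rfloor}G(l-1,j)\ge\gamma^{(k-l+1)/3}G(l-1,j).
\]
The index $l-1$ is accepted or equals $j$. Iterating gives \eqref{expand} with $\lambda=\gamma^{1/3}$.

In case (E3), let $s$ be the first index after $i$ in the run at which both parameters equal their upper bounds. If there is none, the run is finite and we let $s$ be its last index. Inequality \eqref{expand} follows as in case (E1).

If $\beta_{\max}>0$, then $\log(\alpha_k/\alpha_{\max})$ and $\log(\beta_k/\beta_{\max})$ are updated by the same $1$-Lipschitz maps. Hence $\alpha_k/\beta_k$ stays between two positive constants. From $i+1$ to $s-1$, at least one nonzero parameter is multiplied by $\tau$ at every step. Consequently $a_k+b_k\le C\tau^{k-s}$ for $i<k\le s$, and $a_k+b_k\le1/4$ for all but a bounded number of these $k$. The quantity $\max\{G(k,j),G(k-1,j)/2\}$ is multiplied by at most $\max\{2(a_k+b_k),1/2\}$ at step $k>j$. This gives \eqref{contr} with $\lambda=2$. Finally take the smaller of the two values of $\lambda$.
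\end{proof}

The next lemma shows that a run follows a straight line, up to errors which are not amplified.

\begin{lemma}\label{line}
In the setting of Lemma \ref{growth}, let $K>s$ be an accepted index of a run starting at $i$. Put
\[
\ell=\|d_K\|,\qquad \pi_k=\frac{G(k,s)}{G(K,s)},\qquad t_k=\ell\sum_{j=i}^k\pi_j,\qquad \sigma=\max\{\mu,\lambda^{-1}\}.
\]
Then, for $i\le k\le K$,
\begin{gather}
\|d_k-\pi_kd_K\|\le C\sum_{j=i}^K\sigma^{|k-j|}\|e_j\|,\label{straight}\\
G(K,k)\le C\lambda^{-|k-s|}G(K,s),\qquad t_kG(K,k)\le C\ell,\qquad \sum_{j=i}^Kt_j\le C\ell.\label{weights}
\end{gather}
Moreover, every finite initial segment $J$ of a run satisfies
\begin{equation}\label{length}
\sum_{k\in J}\|d_k\|\le C\Big(\ell_J+\sum_{k\in J}\|e_k\|\Big).
\end{equation}
Here $\ell_J=\|d_K\|$ for the last accepted $K>s$ in $J$, and $\ell_J=0$ if there is none.
\end{lemma}

\begin{proof}
We first note that
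\begin{equation}\label{dom}
G(K,j)\le C\lambda^{k-j}G(K,k)\qquad(s\le k\le j\le K).
\end{equation}
For accepted $j$, this follows from \eqref{super} and \eqref{expand}. For rejected $j$, apply \eqref{adj}, whose nonzero terms involve only accepted indices.

For $k\ge s$, the first inequality in \eqref{weights} is a case of \eqref{dom}. For $k<s$, it follows from \eqref{contr}, \eqref{dom} and
\[
G(K,k)=G(K,s)G(s,k)+G(K,s+1)b_{s+1}G(s-1,k).
\]
Next, $t_k=0$ for $k<s$, and $\pi_jG(K,j)\le1$ by \eqref{super}. So \eqref{dom} gives $t_kG(K,k)\le C\ell\sum_{j\le k}\lambda^{j-k}\le C\ell$. By \eqref{expand}, $t_k\le C\ell\lambda^{k-K}$. This proves \eqref{weights}.

For $k<s$, estimate \eqref{straight} follows from \eqref{rep} and \eqref{contr}. For $k\ge s$, fix a unit vector $\zeta$. Put $\xi_j=\langle\zeta,d_j-\pi_jd_K\rangle$ for $i\le j\le K$, and $\xi_{i-1}=0$. Then $\xi_K=0$ and
\[
\xi_j=a_j\xi_{j-1}+b_j\xi_{j-2}+\langle\zeta,e_j\rangle\qquad(s<j\le K).
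\]
Write $E_k$ for the sum in \eqref{straight}. We have $\omega(\xi_{s-1},\xi_s)\le|\xi_{s-1}|\le C\sum_{i\le j<s}\lambda^{j-s}\|e_j\|$. Hence Lemma \ref{align} gives
\[
\omega(\xi_{k-1},\xi_k)\le CE_k.
\]
On the other hand, dividing \eqref{voc} by $G(K,k)>0$ and using \eqref{dom} gives
\[
|\xi_k+b\,\xi_{k-1}|\le CE_k\quad\text{for some }b\in[0,C].
\]
If $\xi_{k-1}\xi_k\ge0$, the second bound yields $|\xi_k|\le CE_k$. Otherwise the first bound controls $|\xi_k|$ or $|\xi_{k-1}|$, and in the latter case the second bound controls $|\xi_k|$. This proves \eqref{straight}.

To obtain \eqref{length}, sum \eqref{straight} and use $t_K\le C\ell$. Indices of $J$ after $K$ are rejected, so that $d_k=e_k$ there. If there is no such $K$, use \eqref{rep} and \eqref{contr} for $k\le s$, and $d_k=e_k$ for $k>s$.
\end{proof}

We also need a smooth description of the block updates.

\begin{lemma}\label{model}
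Let Assumptions \ref{A1} and \ref{A3} hold, and let $\bar z\in\Omega$. On a ball about $\bar z$, there are an analytic function $F$ with $F(\bar z)=L^*$ and a $C^1$ matrix function $M$ with the following properties. If $k$ is large and $z_k$ lies in this ball, then $z_k\in\mathcal M$, $F(z_k)=L(z_k)$, and
\begin{gather}
\nabla F(z_k)=-M(z_k)e_k+O(\|e_k\|^2),\label{first}\\
2\langle M(z_k)v,v\rangle+\langle\nabla^2F(z_k)v,v\rangle\ge\rho\quad\text{for all unit vectors }v\text{ tangent to }\mathcal M\text{ at }z_k.\label{second}
\end{gather}
\end{lemma}

\begin{proof}
Identifiability and \eqref{desc} give $z_k\in\mathcal M$. The nearest-point projection $P=(P_1,P_2)$ onto $\mathcal M$ is analytic near $\bar z$. At points of $\mathcal M$, its derivative $P'$ is the orthogonal projector onto the tangent space. Set
\[
F=L\circ P,\qquad M(z)=P'(z)^T\begin{pmatrix}\nabla^2\psi_1(x)&-\nabla^2_{xy}H(z)\\0&\nabla^2\psi_2(y)\end{pmatrix}.
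\]
By \eqref{sub}, the points $x_k$ and $y_k$ are local minimizers of
\begin{align*}
x&\mapsto F(x,y_k)+H(P_1(x),\hat y_k)-H(P_1(x),y_k)+D_{\psi_1}(P_1(x),\hat x_k),\\
y&\mapsto F(x_k,y)+D_{\psi_2}(P_2(y),\hat y_k),
\end{align*}
respectively. The first-order conditions and Taylor's formula give \eqref{first}. For a unit tangent vector $v=(v_1,v_2)$, the second-order conditions give, at $z_k$,
\[
\langle(\nabla^2_{xx}F+\nabla^2\psi_1)v_1,v_1\rangle+\langle(\nabla^2_{yy}F+\nabla^2\psi_2)v_2,v_2\rangle\ge-C\|e_k\|.
\]
Since $\langle\nabla^2_{xy}F\,v_2,v_1\rangle=\langle\nabla^2_{xy}H\,v_2,v_1\rangle$, the mixed terms in \eqref{second} cancel. Its left side is therefore at least
\[
\langle\nabla^2\psi_1v_1,v_1\rangle+\langle\nabla^2\psi_2v_2,v_2\rangle-C\|e_k\|\ge2\rho-C\|e_k\|,
\]
which exceeds $\rho$ for large $k$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thB}
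Let Assumptions \ref{A1}--\ref{A3} hold. Let $\{z_k\}$ be generated by Algorithm \ref{alg}, with parameters satisfying \eqref{P} and one of {\rm(E1)--(E3)}. Then

{\rm(i)} $\sum_{k=1}^\infty\|z_k-z_{k-1}\|<\infty$;

{\rm(ii)} $\{z_k\}$ converges to a critical point of $L$.
\end{theorem}

\begin{proof}
Part (ii) follows from (i) and Lemma \ref{basic}. The steps are bounded and $\sum_k\|e_k\|<\infty$. So by \eqref{length}, the sum of $\|d_k\|$ over any single run is finite, even if the run is infinite. We may thus assume that there are infinitely many runs.

Cover $\Omega$ by finitely many open balls such that Lemma \ref{model} applies on a neighborhood of each closed ball of twice the radius. By Lemma \ref{facts}(ii), we may also assume that there is one $\theta\in(0,1)$ for which
\begin{equation}\label{loj}
\|\nabla F\|\ge c|F-L^*|^{1-\theta}
\end{equation}
on each of the larger balls.

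Consider a run $\{i,\dots,i'\}$ with $i$ large. All constants below are independent of the run, and $o(\cdot)$ refers to $i\to\infty$. Put
\[
r=r_{i-1},\qquad \Delta=r_{i-1}-r_{i'},\qquad \varepsilon=\max_{i\le k\le i'}\|e_k\|,
\]
so that $\rho\varepsilon^2\le\Delta\le r$. If $r=0$, all steps of the run vanish by \eqref{rep}. Assume $r>0$, and let $\gamma=\min\{\kappa/4,\theta/2\}$. We shall prove that every accepted $K>s$ in the run satisfies
\begin{equation}\label{goal}
\ell=\|d_K\|\le C(\varepsilon+\Delta r^{\gamma-1}).
\end{equation}
Since $\Delta r^{\gamma-1}\le\int_{r_{i'}}^{r_{i-1}}t^{\gamma-1}dt$, the right side is summable over the runs. Hence \eqref{goal} and \eqref{length} imply (i).

Fix such a $K$ and use the notation of Lemma \ref{line}. Write $d_K=\ell v$ with $\|v\|=1$, and put
\[
T=K-s,\qquad S=\sum_{j=i}^KG(K,j),\qquad c_j=\frac{G(K,j)}S,\qquad \nu=\frac\ell S.
\]
By \eqref{weights}, $\max\{1,G(K,s)\}\le S\le CG(K,s)$. By \eqref{rep} and \eqref{weights},
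\begin{equation}\label{avg}
\sum_{j=i}^Kc_je_j=\nu v,\qquad \nu\le\min\{\varepsilon,\ell\},\qquad c_j\le C\lambda^{-|j-s|},\qquad c_jt_j\le C\nu.
\end{equation}

\emph{Step 1: a rough bound.}
If $T<2N$, then $S\le C$ and $\ell=\nu S\le C\varepsilon$, so \eqref{goal} holds. If $T\ge2N$, then \eqref{ratio}, $\pi_K=1$ and \eqref{weights} show that
\begin{equation}\label{nodes}
t_K,\ t_{K-2},\ \dots,\ t_{K-2N+2}\quad\text{lie in }[0,C\ell]\text{ and are at least }c\ell\text{ apart}.
\end{equation}
By \eqref{straight}, the corresponding iterates $z_k$ are within $C\varepsilon$ of the collinear points $z_K-(t_K-t_k)v$. So Lemma \ref{flat} applies. In both cases,
\begin{equation}\label{rough}
\ell\le C\varepsilon^\kappa.
\end{equation}
If $\Delta\ge r^{1+\kappa/4}$, then $\ell\le Cr^{\kappa/2}\le C\Delta r^{\kappa/4-1}$, and \eqref{goal} follows. From now on we assume
\begin{equation}\label{slow}
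\Delta<r^{1+\kappa/4}.
\end{equation}
By \eqref{length} and \eqref{rough}, the distance travelled during the run is $o(1)$. Hence the iterates of the run, and all auxiliary points below, lie in one of the larger balls.

\emph{Step 2: the averaged point.}
Suppose that $T\le\log^2r$, and let $w=\sum_jc_jz_j$. Summing \eqref{straight} gives
\[
z_j-z_{s-1}=t_jv+O\big((1+|j-s|)\varepsilon\big)\qquad(i\le j\le K).
\]
By \eqref{avg} and \eqref{weights}, $\sum_jc_jt_j\le CT\varepsilon$ and $\sum_jc_jt_j^2\le C\nu\ell$. It follows that
\begin{gather}
z_k=w+t_kv+O(T\varepsilon)\qquad(s\le k\le K),\label{near}\\
V:=\sum_jc_j\|z_j-w\|^2\le\sum_jc_j\|z_j-z_{s-1}\|^2\le C(\nu\ell+\varepsilon^2).\notag
\end{gather}
Now average \eqref{first} with the weights $c_j$. The left side becomes $\nabla F(w)+O(V)$, because the linear terms cancel. On the right side, replacing $M(z_j)$ by $M(w)$ costs $O(\varepsilon\sqrt V)$. Thus
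\begin{equation}\label{grad}
\nabla F(w)=-\nu M(w)v+O(\nu\ell+\varepsilon^2).
\end{equation}

Since $t_s=\ell/G(K,s)\le C\varepsilon$, \eqref{near} gives $\|w-z_s\|\le CT\varepsilon$. For $s\le k\le K$, we have $\|\nabla F(z_k)\|\le C\varepsilon$ and $|F(z_k)-L^*-r|\le\Delta$. Taylor's formula at $z_s$ and at $z_k$ therefore yields
\begin{equation}\label{values}
F(w)=L^*+r+O(T^2\Delta),\qquad F(w+t_kv)=L^*+r+O(T^2\Delta).
\end{equation}
By \eqref{slow}, $T^2\Delta=o(r)$, so $F(w)-L^*\ge r/2$. Then \eqref{loj} and \eqref{grad} give $r^{1-\theta}\le C(\nu+\varepsilon^2)$. Since $\varepsilon^2=O(r)=o(r^{1-\theta})$ and $\ell=o(1)$, we conclude that
\begin{equation}\label{nu}
\nu\ge cr^{1-\theta},\qquad \nabla F(w)=-\nu\big(M(w)v+o(1)\big).
\end{equation}

\emph{Step 3: the bound $T\le\log^2r$ always holds.}
Suppose that it fails for some accepted index. No two consecutive indices after $s$ in the run are rejected, so the run contains an accepted $K$ with $\log^2r-2\le K-s\le\log^2r$. For this $K$, \eqref{nu} and \eqref{expand} give
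\[
\|d_K\|=\nu S\ge cr^{1-\theta}\lambda^{\log^2r}.
\]
The right side tends to infinity as $r\to0$, whereas the steps are bounded. This is impossible for large $i$.

\emph{Step 4: interpolation along the line.}
By Step 1, we may assume $T\ge2N$. Note that $\ell\ge\nu>0$. Let $\chi(t)=F(w+tv)-F(w)$, and let $p$ be its Taylor polynomial of degree $N-1$ at $0$. On $[0,C\ell]$, estimate \eqref{rough} and $N\kappa\ge2$ give
\[
|\chi-p|\le C\ell^N\le C\varepsilon^2\le C\Delta.
\]
By \eqref{values}, $|p|\le CT^2\Delta$ at the $N$ nodes \eqref{nodes}. After division by $\ell$, these nodes are bounded and uniformly separated. Lagrange's formula thus bounds all coefficients of $t\mapsto p(\ell t)$ by $CT^2\Delta$. In particular,
\begin{equation}\label{markov}
\ell|\chi'(0)|+\ell^2|\chi''(0)|\le CT^2\Delta.
\end{equation}

The vector $\ell v=z_K-z_{K-1}$ is a chord of $\mathcal M$. Hence $v$ is within $O(\ell)$ of a unit tangent vector at $z_K$. As $\|w-z_K\|=o(1)$, \eqref{second} gives
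\[
2\langle M(w)v,v\rangle+\chi''(0)\ge\rho-o(1).
\]
By \eqref{nu}, $\chi'(0)=-\nu(\langle M(w)v,v\rangle+o(1))$. So for large $i$,
\[
\tfrac12\rho\nu\le\nu\chi''(0)-2\chi'(0).
\]
Multiplying by $\ell$, and using $\nu\le\ell$ and \eqref{markov}, we obtain $\nu\ell\le CT^2\Delta$. Together with \eqref{nu} and Step 3, this gives
\[
\ell\le C\Delta r^{\theta-1}\log^4r\le C\Delta r^{\theta/2-1}.
\]
This proves \eqref{goal} and the theorem.
\end{proof}

For the following class of problems, Assumptions \ref{A2} and \ref{A3} are automatic.

\begin{corollary}\label{cor}
Let Assumption \ref{A1} hold with $C^3$ kernels. Let $f,g,H$ be real analytic, and let
\[
Q(z)=H(z)+\sum_{j=1}^{n+m}\lambda_j|z^{(j)}|^p,
\]
where $z^{(j)}$ are the coordinates of $z$, $\lambda_j\ge0$, and $p\in(0,1)$ is rational. Then $\{z_k\}$ has finite length and converges to a critical point under \eqref{P} and any of {\rm(E1)--(E3)}. In particular, this holds

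{\rm(i)} for $\beta_k\equiv0$ and every constant $\alpha\ge0$ with $\alpha\ne1$;

{\rm(ii)} without clearing, for constant $\alpha,\beta$ with $\beta<1+\alpha$ and $\min\{\beta,\alpha\beta\}>1$;

{\rm(iii)} with clearing, for constant $\alpha,\beta\ge0$ with $\beta<1+\alpha$ and $\alpha+\beta\ne1$, and for the rule \eqref{rule}.
\end{corollary}

\begin{proof}
The function $L$ is subanalytic. If $\lambda_j>0$, $z$ is bounded, and $z^{(j)}$ is nonzero and small, then the $j$th component of every subgradient at $z$ is large. Hence at a critical point $\bar z$, the subspace
\[
\{z:z^{(j)}=0\text{ whenever }\lambda_j>0\text{ and }\bar z^{(j)}=0\}
\]
is identifiable. The penalty is analytic on it near $\bar z$, so Assumption \ref{A3} holds.

Suppose that $w+tv$ is critical for all $t$ in an open interval, with $v\ne0$. Shrink the interval so that no coordinate with $\lambda_jv^{(j)}\ne0$ vanishes on it. Let $J$ be the largest open interval containing it with this property. The function $t\mapsto L(w+tv)$ is analytic on $J$ and has zero derivative on a subinterval, so it is constant on $J$. By coercivity, $J$ has a finite endpoint. Near this endpoint the derivative is unbounded, because all its singular terms have the same sign. This contradiction proves Assumption \ref{A2}.

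Now apply Theorem \ref{thB}, or Remark \ref{small} if $\alpha+\beta<1$.
\end{proof}

\section{Examples}\label{s4}

We first return to the two test problems of \cite{GZ}. We use Euclidean kernels satisfying Assumption \ref{A1}(ii), and a penalty parameter $\tau>0$. Both objectives are subanalytic, and we show that they have finitely many critical points. Theorem \ref{thA}(i) then gives convergence of the unmodified method for all parameters satisfying \eqref{P}, including \eqref{rule}. The Itakura--Saito kernel tested in \cite{GZ} violates Assumption \ref{A1} and is not covered.

\subsection{Nonconvex quadratic programming}

Let $B$ be the closed ball of radius $R>0$ about the origin, with indicator function $\iota_B$, and let
\[
L(x,y)=\tfrac12y^TAy+b^Ty+\iota_B(x)+\tfrac\tau2\|x-y\|^2.
\]
Assume that $A$ is symmetric and $A+\tau I$ is positive definite, so that $L$ is coercive. Assume also that $b$ is orthogonal to no eigenvector of $A$. The latter holds almost surely for the Gaussian data of \cite{GZ}.

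A critical point satisfies
\[
y=(1+t/\tau)x,\qquad \big((1+t/\tau)A+tI\big)x=-b
\]
for some $t\ge0$ with $t(\|x\|-R)=0$. The condition on $b$ forces this matrix to be invertible. So $x=x(t)$ is a rational function of $t$, and it tends to $0$ as $t\to\infty$. Hence $\|x(t)\|=R$ has finitely many solutions, and $\crit L$ is finite.

\subsection{Sparse logistic regression}

Let $f$ be the logistic loss and assume that it is coercive. Then the data vectors span the whole space, so $f$ is strictly convex. For $\lambda,\vartheta>0$, the function
\[
L(x,y)=f(x)+\lambda\sum_j\min\{|y^{(j)}|,\vartheta\}+\tfrac\tau2\|x-y\|^2
\]
is coercive and is the minimum of finitely many continuous strictly convex functions. Every limiting subgradient of $L$ is a subgradient of one of them. So every critical point minimizes one of them, and $\crit L$ is finite.

\subsection{Sharpness of the parameter conditions}\label{sharp}

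In this subsection $f=g=0$, $\phi_1=\frac12\|\cdot\|^2$, $\phi_2=\frac12|\cdot|^2$, $y\in\R$ and $y_k\equiv0$. The objectives are coercive polynomials, so Assumptions \ref{A1}--\ref{A3} hold. Both examples use the freedom to choose $z_{-1}$ and $z_{-2}$.

\begin{example}
Let $Q(x,y)=(x^2-1)^2+y^2$ with $x\in\R$, and let $\beta_k=1+\alpha_k$. Start with $x_k=(-1)^k$ for $k=-2,-1,0$. Every trial point $u_k=-z_{k-1}$ is a global minimizer, so it is accepted and left unchanged by \eqref{sweep}. Hence $x_k=(-1)^k$ for all $k$. The last inequality in \eqref{P} must therefore be strict in both theorems.
\end{example}

\begin{example}
Let $x\in\R^2=\mathbb C$ and $Q(x,y)=\frac18(|x|^2-1)^4+y^2$. Suppose that
\[
\text{(a)}\quad\alpha,\beta>0\ \text{ and }\ \alpha+\beta=1,\qquad\text{or}\qquad\text{(b)}\quad\alpha=\beta=1.
\]
We construct parameters $(\alpha_k,\beta_k)\to(\alpha,\beta)$ for which every point of the unit circle is a cluster point of $\{x_k\}$. In case (a) no iteration is rejected, so clearing is irrelevant. In case (b) clearing is not used.

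If $|\hat x|>1$, the $x$-update preserves the argument of $\hat x$. Its modulus is the unique $R>1$ with $R(1+(R^2-1)^3)=|\hat x|$. Take $R_0>1$, and define $R_k>1$ by
\[
R_{k-1}=R_k(1+\delta_k),\qquad \delta_k=(R_k^2-1)^3.
\]
Then $R_k\downarrow1$ and $(R_k^2-1)^{-2}-(R_{k-1}^2-1)^{-2}\to4$. Hence $\delta_k\sim(4k)^{-3/2}$.

For a nonzero periodic sequence $\gamma_k\ge0$, prescribe
\[
x_k=R_k\exp({\rm i}\vartheta_k),\qquad \hat x_k=R_{k-1}\exp({\rm i}\vartheta_k),\qquad \vartheta_k=\vartheta_{k-1}+\gamma_k\sqrt{\delta_k}.
\]
Then $x_k$ is the update of $\hat x_k$, and $L(\hat z_k)=L(z_{k-1})$. The angles tend to infinity with increments tending to zero, so the cluster set is the circle. It remains to realize $\hat x_k$ through \eqref{extra}.

At iteration $k$, write a vector as $\exp({\rm i}\vartheta_{k-1})(\delta_kY+{\rm i}\sqrt{\delta_k}X)$, and use $(X,Y)$ as its coordinates. Consider a point of modulus $R_{k-1-j}$ and argument $\vartheta_{k-1}+(t+o(1))\sqrt{\delta_k}$, with $j$ fixed. By Taylor's formula, its difference from $x_{k-1}$ has coordinates $(t,j-t^2/2)+o(1)$.

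In case (a), take $\gamma_k=\gamma=(1+\beta)^{-1/2}$. The coordinates of $d_{k-1}$, $d_{k-2}$ and $\hat x_k-x_{k-1}$ tend to
\[
(\gamma,\tfrac12\gamma^2-1),\qquad(\gamma,\tfrac32\gamma^2-1),\qquad(\gamma,-\tfrac12\gamma^2).
\]
The first two vectors are independent, and the third is their combination with coefficients $\alpha,\beta$. So for large $k$ the equation
\begin{equation}\label{solve}
\hat x_k-x_{k-1}=\alpha_kd_{k-1}+\beta_kd_{k-2}
\end{equation}
has a unique solution, and $(\alpha_k,\beta_k)\to(\alpha,\beta)$. All these iterations are accepted.

In case (b), take $\gamma_k=0$ if $3$ divides $k$, and $\gamma_k=\sqrt2$ otherwise. If $3$ does not divide $k$, the coordinates of $d_{k-1}$ and $d_{k-2}$ tend to $(0,-1)$ and $(\sqrt2,0)$ in some order. Those of $\hat x_k-x_{k-1}$ tend to $(\sqrt2,-1)$. So \eqref{solve} defines parameters tending to $(1,1)$, and these iterations are accepted. If $3$ divides $k$, take $\alpha_k=\beta_k=1$. The coordinates of $d_{k-1}+d_{k-2}$ tend to $(2\sqrt2,2)$, whose radial component is positive. The trial point has modulus larger than $R_{k-1}$ and is rejected. Thus $\hat x_k=x_{k-1}$, as prescribed.

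In both cases, start the algorithm from three consecutive points with a large index.
\end{example}

Case (a) shows that (E1) cannot be extended to $\alpha_k+\beta_k\to1$. Case (b) shows that (E2) cannot be extended to $\alpha_k,\beta_k\to1$, and that clearing cannot be dropped from (E1). Both show that the exponent hypothesis in Theorem \ref{thA}(ii) cannot be deleted.

\section{Conclusion}\label{s5}

The bound $\alpha_{\max}+\beta_{\max}<1$ of \cite{GZ} is not needed for convergence of TiBASAP on a large class of nonconvex problems. For coercive analytic objectives, with or without $\ell_p$ penalties, expanding extrapolation of any bounded size gives finite length for every K{\L} exponent. For subanalytic objectives with exponent $1/2$ and no segment of critical points, all parameters satisfying \eqref{P} give linear convergence.

Beyond the range \eqref{old}, our theorems use more structure than the K{\L} property alone, and we have not determined how far Assumptions \ref{A2} and \ref{A3} can be weakened. The counterexamples on the circle use varying parameters. For analytic objectives with arbitrary exponent, constant parameters with $\alpha+\beta=1$ therefore remain open. Without clearing, so do the rule \eqref{rule} and the constant parameters with $0<\beta<1+\alpha$, $\alpha+\beta>1$ and $\min\{\beta,\alpha\beta\}\le1$.

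\end{document}
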